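\documentclass{llncs}
\usepackage{latexsym,amssymb,amsmath}
\usepackage[letterpaper]{geometry}

\begin{document}

\title{Lower bounds for approximating the minimum directed tour cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a digraph with non-negative arc costs, a directed tour cover is a closed walk that visits at least one end of every arc. The minimum directed tour cover problem (DToCP) asks for a cheapest one. Nguyen stated the ratio $\max\{2,\ln(D^+)\}$ for directed tree covers, where $D^+$ is the maximum outdegree, and asked whether his method extends to tours. We show that this ratio does not extend unless $P=NP$: for every $\varepsilon>0$, it is $NP$-hard to approximate DToCP within $7/3-\varepsilon$, even when $D^+\le 3$. With no bound on the degrees, we raise the factor to $5/2-\varepsilon$ under the Unique Games Conjecture, of which a proof was announced in 2026. We also construct instances showing that the cut relaxation of DToCP has integrality gap at least $5/2$. To our knowledge, the best previous lower bound was 2, for both the ratio and the gap.
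\end{abstract}

\section{Introduction}
Consider a digraph $G=(V,A)$ in which each arc $e$ has a rational cost $c(e)\ge 0$. We call $T$ a \textit{directed tour cover} of $G$ if
\begin{enumerate}
\item $T$ is a closed directed walk, which may repeat nodes and arcs, and
\item every arc of $G$ has an end-node visited by $T$.
\end{enumerate}
An arc is paid for each time it is used. The \textit{minimum directed tour cover problem} (DToCP) asks for the least cost $\mathrm{opt}(G)$ of such a walk. It has three close relatives:
\begin{itemize}
\item the undirected tour cover problem (ToCP), and
\item the undirected and directed tree cover problems (TCP and DTCP), where a tree or an arborescence takes the place of the walk.
\end{itemize}

The undirected problems go back to Arkin, Halld\'orsson and Hassin \cite{Arkin}. K\"onemann et al.\ \cite{Konemann} approximated both within 3 by rounding a linear program, and Fujito \cite{Fujito} reached the ratio 2 for TCP. For DTCP, Nguyen \cite{Nguyen} gave a reduction from Set Cover and a primal-dual algorithm with stated ratio $\max\{2,\ln(D^+)\}$, where $D^+$ is the maximum outdegree. Hibi and Fujito \cite{Hibi} later gave a greedy algorithm of ratio $O(\log |V|)$. Nguyen's paper closes by asking whether its techniques can be carried over to DToCP.

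For DToCP itself, a $2\log_2|V|$-approximation appears in \cite{NguyenTour}. It follows the scheme of \cite{Konemann}, which loses a factor 2 in choosing a vertex cover and then rounds a Held--Karp solution of the asymmetric traveling salesman problem (ATSP). The second step now costs only a constant factor \cite{STV,TV,Vygen,HY}, so DToCP has a constant ratio as well. On the negative side, the best bound we know of is the factor $2-\varepsilon$ inherited from Vertex Cover. Khot and Regev \cite{KR} derived that factor from the Unique Games Conjecture (UGC) \cite{Khot}. Two preprints of 2026 give a direct proof of it \cite{OAIvc} and a proof of the conjecture \cite{OAIug}. For the integrality gap, Vertex Cover and ATSP \cite{CGK} each supply the lower bound 2. None of this rules out a 2-approximation for DToCP, and for TCP the connectivity requirement indeed adds nothing to the factor 2.

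In this paper, we prove that for directed tours the loss due to connectivity comes on top of the loss due to covering. For every $\varepsilon>0$:
\begin{itemize}
\item It is $NP$-hard to approximate DToCP within $7/3-\varepsilon$, even if $D^+\le3$. The only hardness result used in the proof is the PCP theorem.
\item Under UGC, it is $NP$-hard to approximate DToCP within $5/2-\varepsilon$ on general digraphs. Given \cite{OAIug}, the hypothesis can be dropped.
\item The cut relaxation of DToCP has integrality gap at least $5/2-\varepsilon$.
\end{itemize}
Thus, unless $P=NP$, no polynomial algorithm for DToCP, combinatorial or not, has the ratio of \cite{Nguyen}. Note that a digraph with $D^+\le 3$ can be 7-colored greedily, so its weighted vertex cover problem is approximable within $12/7$ \cite{Hochbaum}. The first bound therefore holds on a class where Vertex Cover is easier than usual.

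Section 2 describes the digraphs used for all three results. Section 3 treats the linear relaxation. Section 4 contains two reductions and derives the hardness results.

We end this section with some notation. We write $[k]$ for $\{1,\ldots,k\}$. For $S\subseteq V$, the sets of arcs entering $S$, leaving $S$ and lying inside $S$ are $\delta^-(S)$, $\delta^+(S)$ and $A(S)$. For $F\subseteq A$ and $x\in\mathbb{R}^A$, we put $x(F)=\sum_{e\in F}x_e$. The \textit{density} of a subset $Y$ of a finite set $Z$ is $|Y|/|Z|$. Graphs may have loops, and a vertex with a loop lies in no independent set. This is only a convenience: in an instance of DToCP built below, a loop can be replaced by an arc to a new sink without changing the optimum.

\section{Directed tour covers of two-ring graphs}
\subsection{Preliminary observations}
Our digraphs consist of many pairs of rings, and one lap around a ring costs 1. In the simplest version, each ring is a chain of diamonds, so it takes two laps to visit all of its nodes. The outer ring is attached to a central cycle. The inner ring is attached to the outer one by detours, each of which bypasses a diamond.

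Suppose that a tour may omit one side of every diamond, and both sides of one inner diamond. Then it needs one lap on each ring, and the detour is free. If the tour may omit nothing, it needs two laps on each ring and a fifth lap for the detour. This is the source of the ratio $5/2$. Which nodes may be omitted together is controlled by very expensive arcs, which must be covered but are never used. We first describe this control structure by itself.

\subsection{Frames}
A \textit{frame} $\Phi$ has $N\ge2$ \textit{sites}. Each site has $K$ \textit{slots}, numbered from 1 to $K$. Each slot has a non-empty list of \textit{columns}, and each column has two \textit{literals}, of signs $-$ and $+$. No two sites, slots or columns share a literal. The frame also specifies an undirected graph $\Gamma$ on the set of all literals. It is \textit{simple} if every slot has exactly one column.

Let $I$ be an independent set of $\Gamma$. A slot is \textit{open} for $I$ if each of its columns has a literal in $I$. It is \textit{free} for $I$ if all of its literals are in $I$. For $0<\xi<1/2$, we say that $\Phi$ is
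\begin{itemize}
\item \textit{$\xi$-good} if, for some independent set $I$, at least $(1-\xi)N$ sites have all their slots open and at least one slot free;
\item \textit{$\xi$-bad} if, for every independent set $I$, at most $\xi N$ sites have an open slot.
\end{itemize}

\subsection{The digraph of a frame}
A \textit{cell of order $w$} consists of a directed path $u_1,\ldots,u_w$, a further node $u'$, and $2w$ \textit{optional} nodes $o^s_j$ with arcs $(u_j,o^s_j)$ and $(o^s_j,u')$, for $j\in[w]$ and $s\in\{-,+\}$. Its \textit{entry} is $u_1$ and its \textit{exit} is $u'$. A cell of order 1 is a diamond. When a cell stands for a column, the nodes $o^s_1,\ldots,o^s_w$ \textit{represent} the literal of sign $s$. The \textit{segment of order $w$} of a slot has one such cell for each column of the slot. The cells are placed in series, the exit of each being the entry of the next.

Fix $w\in\{1,2\}$. The digraph $G_w(\Phi)$ contains a directed cycle of length $N$, the \textit{hub}, with one node for each site. For a site with hub node $h$, we add the following.
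\begin{description}
\item[Outer ring.] Nodes $a_0,\ldots,a_K$, arcs $(h,a_0)$ and $(a_K,h)$, and for each $i\in[K]$ the segment $P_i$ of order 1 of slot $i$, running from $a_{i-1}$ to $a_i$.
\item[Inner ring.] Nodes $b_0,\ldots,b_K$, the arc $(b_K,b_0)$, and for each $i\in[K]$ the segment $P'_i$ of order $w$ of slot $i$, running from $b_{i-1}$ to $b_i$.
\item[Detours.] For each $i\in[K]$, the arcs $(e_i,a_i)$ and $(a_i,b_i)$, where $e_i$ is the node $u_w$ of the first cell of $P'_i$. If $w=1$, then $e_i=b_{i-1}$.
\end{description}
The arcs $(h,a_0)$ and $(b_K,b_0)$ cost 1, and all other arcs listed so far cost 0.

Finally, for each edge $\ell\ell'$ of $\Gamma$ we add \textit{conflict arcs} of cost $(2w+3)N$. One joins the outer node representing $\ell$ to the outer node representing $\ell'$. The others join every inner node representing $\ell$ to every inner node representing $\ell'$. Their orientation is arbitrary for now.

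Nodes that are not optional are called \textit{junctions}. Every arc other than a conflict arc has a junction as an end-node.

\subsection{Cost of a minimum tour cover}
\begin{lemma}\label{lem:good}
Let $\Phi$ be $\xi$-good. If $w=2$, or if $w=1$ and $\Phi$ is simple, then
\[\mathrm{opt}(G_w(\Phi))\le \bigl(w+1+(w+2)\xi\bigr)N.\]
\end{lemma}
\begin{proof}
Let $I$ witness that $\Phi$ is $\xi$-good. We take the hub cycle and add closed walks, called laps, in each site.

Consider a site whose slots are all open and whose slot $i$ is free. For each column choose a sign $s$ such that the literal of the opposite sign is in $I$. Take one lap from $h$ around the outer ring, through the node $o^s_1$ of each cell. Take $w$ laps around the inner ring, the $j$th passing through the node $o^s_j$ of each cell. Then change the first inner lap so that it goes from $b_{i-1}$ to $b_i$ by way of $e_i$ and $a_i$. These laps cost $w+1$.

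They visit every junction of the site. Indeed, if $w=2$, the second inner lap visits all inner junctions. If $w=1$, the segment $P'_i$ is a single diamond, whose only junctions are $b_{i-1}$ and $b_i$. By the choice of the signs, and because slot $i$ is free, every unvisited optional node represents a literal of $I$.

In each of the at most $\xi N$ other sites, take two outer laps and $2w$ inner laps that together visit all nodes. Add one more inner lap that uses a detour. The cost is $2w+3$.

Outer laps meet the hub, the inner laps of a site share $b_0$, and one of them meets an outer lap. So all these closed walks combine into one. It visits every junction, and it covers the conflict arcs because $I$ is independent. \qed
\end{proof}

\begin{lemma}\label{lem:bad}
If $\Phi$ is $\xi$-bad and $w\in\{1,2\}$, then $\mathrm{opt}(G_w(\Phi))\ge(2w+3)(1-2\xi)N$.
\end{lemma}
\begin{proof}
Let $T$ be a tour cover. We may assume that $T$ uses no conflict arc, since one such arc already costs $(2w+3)N$. Let $I$ be the set of literals whose outer node is unvisited. Let $I'$ be the set of literals with at least one unvisited inner node. As $T$ covers the conflict arcs, both sets are independent in $\Gamma$. Hence at least $(1-2\xi)N$ sites have no slot that is open for $I$ or for $I'$. We show that $T$ pays at least $2w+3$ in each of them.

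Fix such a site. The hub and the inner ring each contain an arc, so $T$ visits both. It must therefore leave the inner ring, and so it uses the arc $(e_i,a_i)$ for some $i$. Let $\gamma\ge1$ be the number of times it does so.

By flow conservation, the total number of visits of $T$ to the optional nodes of a cell is the same for all cells of $P_i$. Call it $\alpha$, and define $\beta$ in the same way for $P'_i$. Slot $i$ is not open for $I$, so in some cell of $P_i$ both optional nodes are visited, and $\alpha\ge2$. It is not open for $I'$, so in some cell of $P'_i$ all optional nodes are visited, and $\beta\ge2w$.

Let $S$ consist of the nodes of $P_1,\ldots,P_i$ other than $a_i$, the nodes of $P'_1,\ldots,P'_{i-1}$, and the nodes $u_1,\ldots,u_w$ of the first cell of $P'_i$. Apart from conflict arcs, the only arcs entering $S$ are $(h,a_0)$ and $(b_K,b_0)$. Thus the cost paid in the site is the number of times $T$ enters $S$, which is also the number of times it leaves $S$. Now $T$ leaves $S$
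\begin{itemize}
\item $\alpha$ times from the optional nodes of the last cell of $P_i$,
\item $\beta$ times towards the optional nodes of the first cell of $P'_i$, and
\item $\gamma$ times along $(e_i,a_i)$.
\end{itemize}
The site therefore costs at least $\alpha+\beta+\gamma\ge 2w+3$. \qed
\end{proof}

\begin{proposition}\label{pro:degree}
If every component of $\Gamma$ is an isolated vertex, an edge or a triangle, then the conflict arcs of $G_2(\Phi)$ can be oriented so that $D^+\le3$.
\end{proposition}
\begin{proof}
A junction has at most two arcs to optional nodes. A junction that has such arcs has at most one other outgoing arc, namely $(u_1,u_2)$, $(e_i,a_i)$ or $(a_i,b_i)$. The remaining junctions have outdegree at most 2.

An optional node has one outgoing arc besides its conflict arcs. The conflict arcs form disjoint edges and triangles on the outer nodes, and disjoint copies of $K_{2,2}$ and $K_{2,2,2}$ on the inner nodes. Orient single edges arbitrarily and the other components along Euler tours. Each node then has at most two outgoing conflict arcs. \qed
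\end{proof}

\section{Linear programming relaxation for directed tour cover}
Let $\mathcal{F}$ be the family of sets $S\subseteq V$ such that $A(S)$ and $A(V\setminus S)$ are both non-empty. A tour cover visits both sides of such a cut. This gives the \textit{cut relaxation}, the directed form of the relaxation in \cite{Konemann}:
\[\min \sum_{e\in A}c(e)x_e\]
\[x(\delta^-(v))=x(\delta^+(v))\ \mbox{ for all } v\in V,\]
\[x(\delta^-(S))\ge1\ \mbox{ for all } S\in\mathcal{F},\qquad x\ge0.\]

\begin{theorem}\label{th:gap}
The integrality gap of the cut relaxation is at least $5/2$.
\end{theorem}
\begin{proof}
Let $\Phi$ be the simple frame with $N\ge3$ sites and $K$ slots per site in which $\Gamma$ is complete and loopless. An independent set has at most one literal, so $\Phi$ is $(1/N)$-bad. By Lemma \ref{lem:bad}, $\mathrm{opt}(G_1(\Phi))\ge5(N-2)$.

Set $x=1$ on the hub and on the arcs $(h,a_0)$ and $(a_K,h)$. Set $x=1/2$ on the arcs of the cells, $x=1/K$ on the arcs of the detours, $x=1+1/K$ on the arcs $(b_K,b_0)$, and $x=0$ on the conflict arcs. In each site, this is one unit of flow around each ring plus $1/K$ units around the cycle $b_0,a_1,b_1,\ldots,a_K,b_K,b_0$. So $x$ is a circulation of cost $(2+1/K)N$.

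Let $S\in\mathcal{F}$. If $S$ separates two hub nodes, a hub arc enters it. Otherwise, as $x$ is a circulation, we may replace $S$ by its complement and assume that it contains no hub node. We take the first of the following cases that applies.
\begin{itemize}
\item $S$ contains a node $a_i$. The outer ring carries one unit from the hub to $a_i$.
\item $S$ contains some but not all of the nodes $b_0,\ldots,b_K$ of a site. The inner ring carries one unit from any of these nodes to any other.
\item $S$ contains all the nodes $b_0,\ldots,b_K$ of a site. Then the $K$ arcs $(a_i,b_i)$ enter $S$.
\item $S$ has only optional nodes. It has at least two, as $A(S)\neq\emptyset$, and each receives $1/2$ from a junction.
\end{itemize}
In every case $x(\delta^-(S))\ge1$. The gap is thus at least $5(N-2)/((2+1/K)N)$, which tends to $5/2$ as $N$ and $K$ grow. \qed
\end{proof}

\section{Hardness of approximating the minimum directed tour cover}
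\subsection{Overview of the reductions}
By Lemmas \ref{lem:good} and \ref{lem:bad}, it remains to show that good frames are hard to tell from bad ones. We do so in two ways.
\begin{itemize}
\item Reduction I produces simple frames, so that we can take $w=1$. It starts from the graphs of Khot and Regev, and it gives no control over the degrees of $\Gamma$.
\item Reduction II starts from the PCP theorem. It gives a slot a separate column for each constraint in which the slot occurs, so $\Gamma$ has only tiny components. A detour now bypasses junctions, which a second inner lap has to visit. This is why we need $w=2$.
\end{itemize}

\subsection{Reduction I}
We use the following form of the hardness of Vertex Cover. It is what the completeness and soundness arguments of \cite{KR} establish in the case of graphs.

\begin{theorem}[Khot and Regev]\label{th:KR}
Assume UGC. Let $\zeta\in(0,1/2)$ and $\theta>0$ be rational, and let $p=1/2-\zeta$. There is an integer $R$ for which the following problem is $NP$-hard. We are given a graph $\Lambda$ on the pairs $(v,F)$ with $v\in X$ and $F\subseteq[R]$, where $(v,F)$ has weight $p^{|F|}(1-p)^{R-|F|}/|X|$. We must distinguish two cases.
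\begin{description}
\item[Yes:] There are $X_0\subseteq X$ of density at least $1-\zeta$ and $\lambda:X_0\to[R]$ such that the set $\{(v,F): v\in X_0,\ \lambda(v)\in F\}$ is independent.
\item[No:] Every independent set of $\Lambda$ has weight less than $\theta$.
\end{description}
\end{theorem}

We index the sites by strings of local solutions. This is the usual way to build a dictatorship test from a fractional solution; see Kumar et al.\ \cite{KMTV} for covering problems. Here the soundness can be read off from Theorem \ref{th:KR}.

\begin{lemma}\label{lem:red1}
Assume UGC. For every $0<\xi<1/2$, it is $NP$-hard to distinguish $\xi$-good simple frames from $\xi$-bad simple frames.
\end{lemma}
\begin{proof}
Choose $K$ with $7/(4K+6)\le\xi$. Let $\Omega$ consist of the $2K$ pairs $(i,s)\in[K]\times\{-,+\}$ and three blank symbols. We say that $(i',s')\in\Omega$ \textit{releases} $(i,s)$ if $i'=i$ or $s'=s$. A blank releases nothing. Each pair is released by exactly $K+1$ of the $2K+3$ symbols. Apply Theorem \ref{th:KR} with $\zeta=1/(4K+6)$, so that $p=(K+1)/(2K+3)$, and with $\theta\le\xi/(2K)$.

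The sites of the frame are the pairs $(v,\omega)\in X\times\Omega^R$. Each has $K$ slots of one column. If $\ell$ is the literal of sign $s$ in slot $i$ of the site $(v,\omega)$, put
\[\pi(\ell)=\bigl(v,\{r\in[R]:\omega_r\mbox{ releases }(i,s)\}\bigr).\]
Join $\ell$ and $\ell'$ in $\Gamma$ whenever $\pi(\ell)$ and $\pi(\ell')$ are adjacent in $\Lambda$. The construction takes polynomial time, as $K$ and $R$ are constants.

In the Yes case, let $I$ be the preimage under $\pi$ of the given independent set. Then $I$ is independent in $\Gamma$. Consider a site $(v,\omega)$ such that $v\in X_0$ and $\omega_{\lambda(v)}$ is a pair $(i,s)$. All its literals of sign $s$ are in $I$, and so are both literals of slot $i$. Thus all its slots are open and slot $i$ is free. The other sites have density at most $\zeta+3/(2K+3)=7/(4K+6)\le\xi$.

In the No case, let $I$ be independent in $\Gamma$. Then $\pi(I)$ is independent in $\Lambda$ and has weight less than $\theta$. Fix $(i,s)$, and let $\ell$ be the corresponding literal of a uniformly random site. The distribution of $\pi(\ell)$ is exactly the weight function of $\Lambda$, so $\ell\in I$ with probability less than $\theta$. Summing over $(i,s)$, the sites with an open slot have density at most $2K\theta\le\xi$. \qed
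\end{proof}

\subsection{Reduction II}
We consider CNF formulas with three distinct variables in each clause. By the PCP theorem \cite{AS,ALMSS}, there is a constant $\eta>0$ for which it is $NP$-hard to distinguish satisfiable formulas from \textit{$\eta$-unsatisfiable} ones, in which every assignment falsifies at least a fraction $\eta$ of the clauses.

Let $\mathcal{C}$ be the set of clauses. For each clause, number the seven assignments to its variables that satisfy it. A \textit{question} is a tuple $q\in\mathcal{C}^t$, an \textit{answer} is a tuple $y\in[7]^t$, and the pair $(q,y)$ is a \textit{claim}. At each position, a claim gives values to the three variables of a clause. As in \cite{FGLSS}, two claims \textit{clash} if some variable is true at a position of one and false at a position of the other. Once a satisfying assignment is fixed, each question has exactly one answer that agrees with it. We call this answer and the resulting claim \textit{correct}. Correct claims never clash.

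\begin{lemma}\label{lem:clash}
For all integers $k\ge2$ and $m\ge1$ and every $\theta>0$, there is an integer $t$ with the following property. Let the formula be $\eta$-unsatisfiable, let $Q_1,\ldots,Q_k\subseteq\mathcal{C}^t$ have density at least $\theta$, and let $L_i(q)$ be a set of at most $m$ answers for each $q\in Q_i$. Then there are $q_1\in Q_1,\ldots,q_k\in Q_k$ such that $(q_i,y)$ and $(q_j,y')$ clash whenever $i\ne j$, $y\in L_i(q_i)$ and $y'\in L_j(q_j)$.
\end{lemma}
\begin{proof}
Pad each $L_i(q)$ to a list of exactly $m$ answers, with repetitions allowed. Put $M=(k-1)m^2$ and $\mu_0=\theta\cdot14^{-M}$, and take $t>M+8/(\eta\mu_0)$.

We perform one step for each choice of $i<j$ and $\sigma,\tau\in[m]$. The step shrinks $Q_i$ and $Q_j$ so that the $\sigma$th claim on every $q\in Q_i$ clashes with the $\tau$th claim on every $q'\in Q_j$. In each of these two sets, it freezes one more position to a fixed clause. Densities are measured on the positions not yet frozen, and a step divides them by at most 14. Each set takes part in $M$ steps, so its density stays at least $\mu_0$. At the end, any choice of $q_i\in Q_i$ proves the lemma.

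We now describe a step. Let $f$ be the indicator function of $Q_i$ on its $n\ge t-M$ unfrozen positions, and let $\mu\ge\mu_0$ be its mean. For an unfrozen position $r$, put $f_r(C)=\mathbb{E}[f(q)\mid q_r=C]$. The function $f_r(q_r)-\mu$ is the orthogonal projection of $f$ onto the functions of $q_r$ of mean zero. These $n$ spaces are mutually orthogonal, so
\[\sum_r \mathrm{Var}(f_r)\le\mathbb{E}[f^2]=\mu.\]
Choose $r$ with $\mathrm{Var}(f_r)\le\mu/n$, and call a clause $C$ \textit{typical} if $f_r(C)\ge\mu/2$. By Chebyshev's inequality, the other clauses have density at most $4/(\mu n)<\eta/2$. For typical $C$, let $g(C)$ be the assignment found most often at position $r$ of the $\sigma$th answer, among the $q\in Q_i$ with $q_r=C$. Define $r'$ and $g'$ in the same way for $Q_j$ and $\tau$.

The set $\mathcal{D}$ of clauses typical on both sides has density greater than $1-\eta$. Suppose that $g(C)$ and $g'(C')$ agree on their common variables for all $C,C'\in\mathcal{D}$. Taking $C=C'$ shows that $g=g'$ on $\mathcal{D}$. The assignments $g(C)$ are then pairwise consistent, so a single assignment satisfies all of $\mathcal{D}$. This contradicts $\eta$-unsatisfiability.

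Hence $g(C)$ and $g'(C')$ disagree on a variable for some $C,C'\in\mathcal{D}$. Keep in $Q_i$ only the questions with $q_r=C$ whose $\sigma$th answer gives $g(C)$ at position $r$, and freeze $r$. The new density is at least $(\mu/2)/7$. Treat $Q_j$ likewise with $r'$, $C'$ and $g'(C')$. This completes the step. \qed
\end{proof}

The next lemma is a weak form of the hardness of hypergraph vertex cover due to Dinur et al.\ \cite{DGKR}. We do not need a good bound on the size of the edges, so their scheme of long codes and short lists takes only a few lines.

\begin{lemma}\label{lem:hyper}
For every integer $d\ge2$, there are an integer $k$ and a polynomial algorithm that turns a formula into a hypergraph $H$, with non-empty edges of size at most $k$, such that:
\begin{itemize}
\item if the formula is satisfiable, some vertex set of density $1/d$ meets every edge;
\item if it is $\eta$-unsatisfiable, every vertex set of density at least $1/d$ contains an edge.
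\end{itemize}
\end{lemma}
\begin{proof}
Take $t$ from Lemma \ref{lem:clash} for two sets, $m=\lceil d\ln(2d)\rceil$ and $\theta=1/(2d)$. The vertices are the pairs $(q,\rho)$, where $q\in\mathcal{C}^t$ and $\rho$ is a map from $[7]^t$ to $[d]$. For a set $Z$ of such maps, let $L(Z)$ be the set of answers $y$ with $\rho(y)\ne1$ for all $\rho\in Z$. For non-empty $Z$ and $Z'$, the set $(\{q\}\times Z)\cup(\{q'\}\times Z')$ is an edge if $(q,y)$ clashes with $(q',y')$ for all $y\in L(Z)$ and $y'\in L(Z')$. The edges have size at most $k=2d^{7^t}$.

Given a satisfying assignment, take the vertices $(q,\rho)$ such that $\rho$ sends the correct answer to $q$ to 1. They have density $1/d$. If they missed an edge, then $L(Z)$ and $L(Z')$ would contain the correct answers to $q$ and $q'$, and two correct claims would clash.

Now let the formula be $\eta$-unsatisfiable, and let $W$ have density at least $1/d$. Put $Z_q=\{\rho:(q,\rho)\in W\}$. Let $Q$ be the set of $q$ for which $Z_q$ has density at least $1/(2d)$. Then $Q$ has density at least $1/(2d)$. For $q\in Q$ we have $1/(2d)\le(1-1/d)^{|L(Z_q)|}$, and so $|L(Z_q)|\le m$. Lemma \ref{lem:clash}, applied to $Q_1=Q_2=Q$ and these lists, gives an edge inside $W$. \qed
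\end{proof}

\begin{lemma}\label{lem:red2}
For every $0<\xi<1/2$, it is $NP$-hard to distinguish $\xi$-good frames from $\xi$-bad frames, even if every component of $\Gamma$ is an isolated vertex, an edge or a triangle.
\end{lemma}
\begin{proof}
Choose $d$ with $2/d\le\xi$, and take $H$ and $k$ from Lemma \ref{lem:hyper}. Then take a new $t$ from Lemma \ref{lem:clash} for $3k$ sets, $m=1$ and $\theta=1/d$.

\smallskip\noindent\textit{Construction.}
The sites are the pairs $(v,q)$, where $v$ is a vertex of $H$ and $q\in\mathcal{C}^t$. The site $(v,q)$ has a slot $(v,q,y)$ for each answer $y$, so $K=7^t$. A \textit{test} is an array of slots $(v_{ij},q_{ij},y_{ij})$, with $i\in[3]$ and $j\in[k]$, such that
\begin{enumerate}
\item $\{v_{i1},\ldots,v_{ik}\}$ is an edge of $H$ for each row $i$, and
\item the claims $(q_{ij},y_{ij})$ at any two different places of the array clash.
\end{enumerate}
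There are polynomially many tests, as $k$ and $t$ are constants.

Give each slot one column whose literals are isolated in $\Gamma$. Then, for each test and each place $(i,j)$, give the slot at that place a new column with literals $\ell^-_{ij}$ and $\ell^+_{ij}$. On the literals of this test, $\Gamma$ has the edges $\ell^+_{ij}\ell^-_{i,j+1}$ for $i\in[3]$ and $j<k$, and the two triangles
\[\{\ell^-_{11},\ell^-_{21},\ell^-_{31}\}\quad\mbox{and}\quad\{\ell^+_{1k},\ell^+_{2k},\ell^+_{3k}\}.\]
There are no other edges, so the components of $\Gamma$ are as required.

\smallskip\noindent\textit{Satisfiable formulas.}
Fix a satisfying assignment and a set of density $1/d$ that meets every edge of $H$. Call a site $(v,q)$ \textit{heavy} if $v$ is in this set. Put all isolated literals in $I$. Then treat each row $i$ of each test as follows.
\begin{itemize}
\item If the row has a correct claim, at place $(i,j_0)$ say, add $\ell^-_{ij}$ for $j\le j_0$ and $\ell^+_{ij}$ for $j\ge j_0$.
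\item Otherwise, choose a place $(i,j_0)$ whose site is heavy, which exists by condition 1. Add $\ell^+_{ij}$ for $j<j_0$ and $\ell^-_{ij}$ for $j>j_0$.
\end{itemize}
Neither rule takes both ends of an edge $\ell^+_{ij}\ell^-_{i,j+1}$, and the second takes no literal of a triangle. By condition 2, a test has a correct claim at no more than one place, so the first rule applies to at most one row. Hence $I$ is independent.

Only columns of heavy sites can lack a literal in $I$. Moreover, every column of a slot with a correct claim has both literals in $I$. So each site that is not heavy has all its slots open and one slot free, and the frame is $\xi$-good.

\smallskip\noindent\textit{$\eta$-unsatisfiable formulas.}
Let $I$ be independent, and suppose that the sites with an open slot have density at least $2/d$. Select one open slot in each of them. Let $Q_v$ be the set of $q$ such that $(v,q)$ is one of these sites. The vertices $v$ for which $Q_v$ has density at least $1/d$ form a set of density at least $1/d$. This set contains an edge of $H$, which we list as $v_1,\ldots,v_k$, with repetitions if necessary.

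Apply Lemma \ref{lem:clash} to three copies of each of $Q_{v_1},\ldots,Q_{v_k}$, giving each question the answer of its selected slot. We obtain a test all of whose slots are open. Each of its $3k$ columns thus has a literal in $I$.

Consider row $i$ of this test. If $\ell^-_{i1}\notin I$, then $\ell^+_{i1}\in I$, so $\ell^-_{i2}\notin I$, and continuing along the row gives $\ell^+_{ik}\in I$. Each of the three rows therefore has a literal of $I$ in one of the two triangles. Two of these literals lie in the same triangle, a contradiction. Hence the frame is $\xi$-bad. \qed
\end{proof}

\subsection{Inapproximability ratios}
We can now combine the reductions with the bounds of Section 2.

\begin{theorem}\label{th:main}
Let $\varepsilon>0$.
\begin{enumerate}
\item It is $NP$-hard to approximate DToCP within $7/3-\varepsilon$ on digraphs with $D^+\le3$.
\item Assuming UGC, it is $NP$-hard to approximate DToCP within $5/2-\varepsilon$.
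\end{enumerate}
In both cases, the costs take only the values $0$, $1$ and one integer of size $O(|V|)$.
\end{theorem}
\begin{proof}
For the first statement, take $w=2$ and the frames of Lemma \ref{lem:red2}, and orient the conflict arcs as in Proposition \ref{pro:degree}. For the second, take $w=1$ and the simple frames of Lemma \ref{lem:red1}. The digraph $G_w(\Phi)$ is built in polynomial time. It is strongly connected, so it has a tour cover. By Lemmas \ref{lem:good} and \ref{lem:bad}, an algorithm of ratio less than
\[\frac{(2w+3)(1-2\xi)}{w+1+(w+2)\xi}\]
distinguishes $\xi$-good frames from $\xi$-bad frames. As $\xi\to0$, this quotient tends to $7/3$ for $w=2$ and to $5/2$ for $w=1$. \qed
\end{proof}

Since $\ln 3<2<7/3$, the first statement has the following consequence.

\begin{corollary}
Unless $P=NP$, DToCP has no polynomial algorithm of ratio $\max\{2,\ln(D^+)\}$.
\end{corollary}

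\section{Final remarks}
We have shown that, unless $P=NP$, the best ratio for DToCP is at least $7/3$ when $D^+\le3$, and at least $5/2$ in general under UGC. The question in \cite{Nguyen} can therefore have a positive answer only with a weaker guarantee than the one stated there for trees. A combinatorial algorithm with a larger constant ratio remains possible, and we do not claim that our bounds are tight.

The bound $5/2$ compares two quantities in a single site. One is the expected cost of a random tour cover $T$. The other is the cost of a tour through all nodes that $T$ visits with probability about one half or more. At the threshold $1/2$, this quotient never exceeds 3 for tours with at least one arc. Indeed, twice the expected incidence vector of $T$ is a circulation that sends at least one unit through each of these nodes. Some integral circulation of no greater cost does the same, and each of its cycles meets the cheapest tour cover in the distribution. It would be interesting to know whether the quotient can exceed $5/2$, and whether the hardness factor $5/2-\varepsilon$ also holds for $D^+\le 3$.

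\end{document}
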